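# In a Maze, Forward-Backward Training Learns a Ruler

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a low-rank forward-backward (FB) representation are often pictured as Laplacian eigenfunctions. That picture comes from freezing the policy. We ask what the features measure when the policies are the greedy ones that FB itself produces. In deterministic mazes, the answer is shortest-path distance.

With one feature besides the constant, we find a Lyapunov function for tabular FB training with a fully trained forward map. For every maze, discount factor and full-support data distribution, the feature approaches the set of *rulers*. These follow an explicit sinusoid of the distance along a shortest path, and the sinusoid becomes linear for long horizons. The eigenvalue of an equilibrium is determined by the integer length of its ruler, and the largest eigenvalue depends on the maze only through its diameter.

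In every dimension, equilibrium features obey a Lipschitz bound for the shortest-path distance, with a sharp constant. In every dimension $d\ge2$, adding $d$ dead ends to any maze creates a stable equilibrium whose features are constant on the whole original maze.

## 1 Introduction

An FB representation [TO21] summarizes an environment by $d$ features $B$, together with a policy for each linear combination of them. When $d$ is smaller than the number of states, training has to choose these features. Which geometry of the environment does that choice reflect?

The usual answer is diffusion. For one fixed policy, FB training finds invariant or singular subspaces of the successor matrix [BTO21]. For a random walk, these are spanned by Laplacian eigenfunctions, which respond to volumes and bottlenecks. [TO21] use this as an intuition for the full algorithm, while noting that they have no rigorous result.

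In the full algorithm, however, the features define the rewards, the rewards define the policies, and the policies update the features. We keep this loop intact, and show that it leads to a different geometry.

- In dimension $2$, we identify the features learned in any maze (Theorem 4). From any initial span containing a positive function, training approaches the spans of a constant and a ruler. No distance appears in the loss, yet along a shortest path between its extrema the feature is an explicit function of the distance.
- The possible eigenvalues form one sequence $\lambda_1<\lambda_2<\cdots$, common to all mazes. In a maze of diameter $D$ the largest is exactly $\lambda_D$, whatever the sizes of its rooms and doors.
- In any dimension, we bound the variations of the features by the shortest-path distance, uniformly in the horizon (Theorem 5).
- In any dimension $d\ge2$, we exhibit stable equilibria that contain no slow Laplacian mode other than the constant (Theorem 6).

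## 2 Problem and Notation

A *maze* is a finite connected undirected graph on a set $S$ of at least two states. We write $x\sim y$ if $x$ and $y$ are equal or adjacent. The actions at $x$ lead deterministically to the states $y\sim x$. The four-room gridworld of [TO21] is an example. Let $\operatorname{dist}$ be the graph distance, $D$ the diameter, and $0<\gamma<1$ the discount factor.

We treat $F$ and $B$ as functions of the state to which a state-action leads. The updates of [TO21] preserve this form, and [TRO23] also evaluate $B$ at the arrival state. Let $\rho>0$ be the distribution of arrival states in the data. Inner products, projections and Gaussians on $\mathbb R^S$ refer to $L^2(\rho)$.

A policy is a map $\pi\colon S\to S$ with $\pi(x)\sim x$. Its successor matrix, and the optimal value function of a reward $r$, are
$$M^\pi f(x):=\sum_{t\ge0}\gamma^tf(\pi^t(x)),\qquad V_r:=\max_\pi M^\pi r .$$
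We denote by $\pi^\star_r$ any optimal policy for $r$.

**FB training.** Take $F\colon S\times\mathbb R^d\to\mathbb R^d$ and $B\colon S\to\mathbb R^d$, with policies $\pi_z(x):=\arg\max_{y\sim x}F(y,z)^\top z$. As in [TO21], the law of $z$ is invariant under orthogonal maps and has no atom at $0$. Set $C:=\mathbb E_\rho[BB^\top]$. The loss of [TO21, Algorithm 1] is
$$\tfrac12\,\mathbb E\big(F(x,z)^\top B(y)-\gamma F(\pi_z(x),z)^\top B(y)\big)^2-\mathbb E\,F(x,z)^\top B(x)+\tfrac\beta4\|C-\mathrm{Id}\|^2 .$$
Here $x,y$ are independent with law $\rho$, $\beta>0$, and the term multiplied by $\gamma$ is a frozen target. With $\Delta F(x,z):=F(x,z)-\gamma F(\pi_z(x),z)$, the expected updates (the negative $L^2$ gradients) are
$$\begin{aligned}\delta F(x,z)&=B(x)-C\,\Delta F(x,z),\\ \delta B(x)&=\mathbb E_zF(x,z)-\mathbb E_{z,y}\big[F(y,z)\Delta F(y,z)^\top\big]B(x)-\beta(C-\mathrm{Id})B(x).\end{aligned}$$
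An *equilibrium* is a pair $(F,B)$ with $C$ invertible, $\delta B=0$, and $\delta F=0$ for almost every $z$.

For a subspace $W\subset\mathbb R^S$, let $\Pi_W$ be the projection onto $W$, and let $r$ be a standard Gaussian element of $W$. Define
$$\bar M_Wf:=\mathbb E_r\big[M^{\pi^\star_r}f\big],\qquad f\in W.$$
This does not depend on how ties are broken (Appendix A.1). Operators act on $B$ componentwise.

**Proposition 1 (Eliminating $F$).** *Let $W$ be the span of the components of $B$. Then $B$ is part of an equilibrium if and only if $C=\mathrm{Id}$ and $\bar M_WB=\Lambda B$ for some $d\times d$ matrix $\Lambda$. Whenever $C=\mathrm{Id}$ and $\delta F=0$, we have $\delta B=(\mathrm{Id}-\Pi_W)\bar M_WB$.*

The equation $\dot B=(\mathrm{Id}-\Pi_W)\bar M_WB$ thus describes training when $F$ is kept at its fixed point. It preserves $C=\mathrm{Id}$ and induces a flow $W_t$ on $d$-dimensional subspaces, which we call the *FB flow*. We also call $W$ an equilibrium when $\bar M_WW\subset W$. The problem is to describe these equilibria and the limits of this flow.

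## 3 Measuring a Maze with Two Features

**Core idea.** If the initial span contains a positive function, training drives the span towards containing the constants (Appendix, Lemma 7). The first informative case is therefore $W=\operatorname{span}(1,b)$. Adding a constant to a reward does not change its optimal policies. So half of the policies $\pi_z$ maximize $b$ and the other half minimize it:
$$\bar M_Wb=Tb:=\tfrac12\,(V_b-V_{-b}).$$
Up to shifting and rescaling $b$, the FB flow is $\dot b=Tb$. The data distribution has disappeared.

The operator $T$ is nonlinear. For small $\gamma$,
$$Tb(x)=b(x)+\tfrac\gamma2\Big(\max_{y\sim x}b(y)+\min_{y\sim x}b(y)\Big)+O(\gamma^2).$$
Where a random walk would average over all neighbors, we find one step of the tug-of-war game of [PSSW09]. Only the best route in each direction matters, however narrow it is.

On a corridor, $T$ has a sinusoidal eigenfunction. In a general maze, we write $b$ as the cosine of a phase, and track the largest jump of that phase across an edge. This jump strictly decreases during training, unless it is attained at every step of a path from a maximum of $b$ to a minimum. Such a path is a shortest path, and $b$ equals the corridor eigenfunction on it.

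**General statement.** For $0<\theta<\pi$, define $\eta(\theta)\in(\theta/2,\pi/2)$ and $\lambda(\theta)$ by
$$\tan\eta(\theta)=\frac{1+\gamma}{1-\gamma}\tan\frac\theta2,\qquad \lambda(\theta):=\frac{1-\gamma\cos\theta}{1-2\gamma\cos\theta+\gamma^2}.$$
Then $\eta$ is increasing and $\lambda$ is decreasing. For each integer $k\ge1$, let $\theta_k$ be the unique solution of
$$k\theta+2\eta(\theta)=\pi .\tag{1}$$
Set
$$\lambda_k:=\lambda(\theta_k),\qquad \varphi_k(u):=\frac{\sin\big((k/2-u)\theta_k\big)}{\sin(k\theta_k/2)}\quad(0\le u\le k).$$
The $\theta_k$ decrease and the $\lambda_k$ increase, starting with $\lambda_1=1$ and $\lambda_2=1+\gamma/2$. When $\gamma\to1$ we have $\theta_k^2\sim2(1-\gamma)/k$, so that
$$\lambda_k\to\frac{k+1}2,\qquad \varphi_k(u)\to1-\frac{2u}k .\tag{2}$$

**Definition 2 (Rulers).** A *ruler of length $k$ from $p$ to $q$* is a function $b=\varphi_k\circ\xi$, where $\operatorname{dist}(p,q)=k$ and $\xi\colon S\to[0,k]$ is $1$-Lipschitz with $\xi(p)=0$ and $\xi(q)=k$.

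For a ruler,
$$k-\operatorname{dist}(q,x)\le\xi(x)\le\operatorname{dist}(p,x).$$
Thus $b(x)=\varphi_k(\operatorname{dist}(p,x))$ on every shortest path from $p$ to $q$. Elsewhere, $\xi(x)$ is determined up to the length of the detour through $x$.

**Definition 3 (Frequency).** Let $b$ be nonconstant. *Normalize* it by a shift and a positive scaling, so that $\max b=1$ and $\min b=-1$. Its *frequency* $\theta(b)$ is the unique $\theta\in(0,\pi)$ for which the *phase*
$$h:=\arccos\big(b\cos\eta(\theta)\big)$$
satisfies $\max_{x\sim y}|h(x)-h(y)|=\theta$.

Appendix A.2 checks that the frequency is well defined and continuous.

**Theorem 4 (FB training learns rulers).** *Let $d=2$. The following holds for any maze, any $\gamma$ and any $\rho>0$.*

1. *Every equilibrium containing the constants is $\operatorname{span}(1,b)$ for a ruler $b$. If $k$ is its length, then $Tb=\lambda_kb$.*
2. *For any $p,q$ at distance $D$, some ruler from $p$ to $q$ gives an equilibrium. So the largest eigenvalue of $T$ on nonconstant functions is exactly $\lambda_D$.*
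3. *Assume that $W_0$ contains an everywhere positive function. Then there is an integer $k\le D$ such that every limit point of the FB flow is $\operatorname{span}(1,b)$ for a ruler $b$ of length $k$.*
4. *If $W_0=\operatorname{span}(1,b_0)$, then $W_t=\operatorname{span}(1,b_t)$ with $\theta(b_t)$ nonincreasing. In particular, when $D\geq2$, we have $k=D$ for all $b_0$ in the nonempty open set $\{\theta(b_0)<\theta_{D-1}\}$.*

The quantity $\lambda(\theta(b))$ plays the role of a Rayleigh quotient. It never decreases during training, it equals the eigenvalue at an equilibrium, and its maximum is the top eigenvalue.

## 4 Distances and Dead Ends in Any Dimension

**Features vary slowly along paths.** Let $\operatorname{osc}r:=\max r-\min r$. For a standard Gaussian $r$ in $W$, set $\omega^2:=\mathbb E(\operatorname{osc}r)^2$. For orthonormal $B$, Cauchy–Schwarz gives $\omega\le2\zeta\sqrt d$, where $\zeta=\max_x\|B(x)\|$ is the skewness of [TO21].

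**Theorem 5 (Equilibria are Lipschitz for the shortest-path distance).** *In any maze and any dimension, an equilibrium $\bar M_WB=\Lambda B$ satisfies*
$$\big\|(\Lambda-\tfrac12\mathrm{Id})\,(B(x)-B(y))\big\|\le\frac\omega2\operatorname{dist}(x,y)\qquad\text{for all }x,y.$$
*If $W$ contains the constants, the eigenvalues $\frac1{1-\gamma},\mu_2,\dots,\mu_d$ of $\Lambda$ satisfy*
$$\sum_{i=2}^d|\mu_i-\tfrac12|^2\le\frac{\omega^2D^2}8 .$$

Neither right-hand side involves $\gamma$ or a mixing time. By (2), the ends of an equilibrium ruler attain the first bound as $\gamma\to1$, so its constant is sharp. A feature whose eigenvalue is much larger than $\omega$ cannot jump across a door.

**Several rulers at once.** Suppose that the agent moves simultaneously in $m$ mazes, and let $W=\operatorname{span}(1,b_1(x_1),\dots,b_m(x_m))$. A reward in $W$ is optimized separately in each factor, and its coefficient on $b_i$ has a symmetric law. Hence $\bar M_Wb_i=Tb_i$, computed in the $i$-th maze. The flow preserves such spans, and Theorem 4 applies to each $b_i$, even if $\rho$ couples the factors.

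**Features can ignore most of the maze.** For a frozen reversible policy, the flow is a linear subspace iteration, and only the leading eigenspace can attract. Greedy policies behave differently. They run to wherever the current features are extreme, which reinforces those features.

**Theorem 6 (Dead ends create stable equilibria).** *Let $H$ be any maze, $o\in H$ and $d\ge2$. Add $d$ states $\ell_1,\dots,\ell_d$, each adjacent only to $o$, and assume that $\rho$ gives them equal mass. Let*
$$W_\star:=\Big\{f:\ f(x)=\tfrac1d\textstyle\sum_if(\ell_i)\text{ for all }x\in H\Big\}.$$
*For every $\gamma$, the space $W_\star$ is an asymptotically stable equilibrium of the FB flow in dimension $d$.*

At this equilibrium, all goals in $H$ have the same encoding. The centered functions in $W_\star$ vanish on $H$. They are eigenfunctions, with eigenvalue $1/2$, of the walk that moves to a uniform $y\sim x$. Any eigenfunction of that walk with eigenvalue above $1/2$ takes equal values at the $\ell_i$, and so is orthogonal to all of them.

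**Limitations.** We describe all limits only for $d=2$ and for the product spans above. Even there, we prove convergence to the set of rulers of one length, and not to a single ruler. Theorem 6 shows that this length can be smaller than $D$, but gives no estimate of the basin of attraction.

The dynamical statements concern tabular expected updates with $F$ fully trained. The equilibria themselves do not depend on learning rates. We do not cover noisy or one-way moves. Nor do we cover two choices made in the experiments of [TO21]: softmax policies, and evaluating $B$ at the departure state.

## 5 Examples

### 5.1 An Empty Room

Take $S=\{0,\dots,m\}\times\{0,\dots,n\}$ with $m>n\ge1$ and the four usual moves. The first nonconstant eigenfunction of the graph Laplacian is $\cos\big(\pi(i+\frac12)/(m+1)\big)$, which ignores the coordinate $j$.

Here $D=m+n$, and every state lies on a shortest path between two given opposite corners. So the rulers of length $D$ are
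$$b(i,j)=\varphi_D(i+j)$$
and its mirror images. By Theorem 4, they are equilibria, and every $b_0$ with $\theta(b_0)<\theta_{D-1}$ converges to one of them. The leading FB feature is a diagonal wave.

### 5.2 Two Rooms and a Door

Join two cliques of size $N\geq2$ by one edge. As $N$ grows, the first nonconstant eigenfunction of the random walk tends to a step from $1$ to $-1$ at the door. When $\gamma\to1$, its eigenvalue for the successor matrix is of order $N^2$.

For FB, this maze has the leading eigenvalue of a corridor with three edges, namely $\lambda_3\le2$, whatever $N$. The leading feature takes the values $\pm\varphi_3(1)$ at the door, and these tend to $\pm1/3$ as $\gamma\to1$.

The discrepancy persists in every dimension. For uniform $\rho$ we have $\zeta^2\le2N$ and $d\le 2N$, so Theorem 5 gives $|\mu_i|=O(\sqrt{Nd})=O(N)$.

## 6 Related work

FB representations were introduced in [TO21] and developed in [TRO23]. That a trained $F$ gives optimal policies on the span of $B$ is due to [TO21]. For a single policy, [BTO21] describe the fixed points of several FB updates, and [LTR+23] relate temporal-difference features to invariant subspaces. Proposition 1 is the same kind of computation, averaged over $z$. [AHN+26] study FB through the spectrum of the successor matrix of a given policy. [Oll25] finds the best features for policies that stay close to a reference policy.

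[ZJE26] show that the FB Bellman operator is not a contraction. They leave convergence open, mention Lyapunov methods as a possible tool, and propose freezing the policy instead. Theorem 4 supplies a Lyapunov function with the greedy policies in place, for mazes in dimension $2$, and identifies the limits.

METRA [PRL24] imposes a Lipschitz constraint for the temporal distance on its features. Our results show that FB produces a related structure without such a constraint.

The first-order term of $T$ gives the normalized infinity Laplacian on a graph [LLP+99, PSSW09]. Extending a steepest edge to a steepest path is a standard argument there. For the associated averaging dynamics, [ANP25] bound the consensus time in terms of the diameter. [Gan26] gives lower bounds using sine profiles, close to the comparison functions we use for part 2 of Theorem 4. For the variational infinity Laplacian, a different eigenvalue problem, eigenvalues are known to be inverse distances [EKNT14, DBPT24]. Here the operator is nonlocal, and we determine its top eigenvalue and the limiting profile of every trajectory.

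The arccosine substitution comes from sharp gradient estimates for eigenfunctions on manifolds [ZY84, Krö92]. We adapt it to discounted values and make it monotone along the flow. Equation (1) also governs the top eigenvector of the matrix $(\gamma^{|i-j|})_{i,j\le k}$ [KMS53].

## 7 Conclusion

Once its own greedy policies are taken into account, FB training in a maze is governed by shortest paths. With two features it learns a ruler, and its top eigenvalue reveals the diameter. With more features, distances still control how fast the features vary, and training can settle on features that a spectral method would discard. Finding a Lyapunov function for $d>2$ remains open.

## A Proofs

Section A.1 sets up the flow. Section A.2 proves that the frequency decreases. Sections A.3, A.4 and A.5 prove Theorems 4, 5 and 6.

### A.1 The FB Flow Learns the Constants

On $W$, the function $r\mapsto V_r(x)$ is a maximum of finitely many linear forms. It is differentiable outside finitely many hyperplanes. There, its derivative along $f\in W$ is $M^{\pi}f(x)$ for every optimal policy $\pi$. So ties do not affect $\bar M_W$.

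For orthonormal $B$ and a standard Gaussian $z\in\mathbb R^d$, integration by parts gives
$$\bar M_WB(x)=\mathbb E\big[z\,V_{z^\top B}(x)\big].\tag{3}$$
The right-hand side is Lipschitz in $B$ and commutes with orthogonal maps of $\mathbb R^d$. Hence the FB flow is given by a Lipschitz vector field on the compact manifold of $d$-dimensional subspaces.

**Proof of Proposition 1.** Let $C$ be invertible. The equation $\delta F=0$ reads $\Delta F=C^{-1}B$, that is, $F(\cdot,z)=M^{\pi_z}C^{-1}B$. Then $F(\cdot,z)^\top z$ is the value of $\pi_z$ for the reward $z^\top C^{-1}B$. Since $\pi_z$ is greedy for its own value, it is optimal. Conversely, defining $F$ by this formula from optimal policies solves $\delta F=0$ for almost every $z$.

Set $\bar F:=\mathbb E_zF(\cdot,z)$. The second term of $\delta B$ becomes $\mathbb E_\rho[\bar FB^\top]C^{-1}B=\Pi_W\bar F$, so
$$\delta B=(\mathrm{Id}-\Pi_W)\bar F-\beta(C-\mathrm{Id})B.$$
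The components of the first term lie in $W^\perp$, and those of the second in $W$. So $\delta B=0$ if and only if both terms vanish, and the second vanishes exactly when $C=\mathrm{Id}$. When $C=\mathrm{Id}$ we have $\bar F=\bar M_WB$, because optimal policies depend only on the direction of $z$, which is uniform. ∎

Adding elements of $W$ to the velocity of a basis does not change the motion of its span. So any $f_0\in W_0$ extends to a curve $f_t\in W_t$ with
$$\dot f=\bar M_{W_t}f-\frac f{1-\gamma}.$$

**Lemma 7.** *In any dimension, $\max f_t$ is nonincreasing, $\min f_t$ is nondecreasing, and $f_t$ converges to a constant. Consequently*
$$\varepsilon(W_t):=\min_{f\in W_t}\|f-1\|_\infty$$
*is nonincreasing, and tends to $0$ if $W_0$ contains a positive function.*

**Proof.** Each $(1-\gamma)M^\pi$ is a stochastic matrix. So $\dot f\le0$ at the maxima of $f$, and $\dot f\ge0$ at its minima.

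Suppose that $f$ is nonconstant. For $r$ in a neighborhood of $-f$ in $W$, the policy $\pi^\star_r$ is also optimal for $-f$, since there are finitely many policies. As the maze is connected, such $r$ satisfy
$$M^{\pi_r^\star}f=-V_{-f}<\frac{\max f}{1-\gamma}$$
at every state. This neighborhood has positive probability, so $\dot f<0$ at all maxima of $f$.

Thus $\max f$ strictly decreases along the autonomous flow of $(W,f)$, unless $f$ is constant. Orbits are bounded, so by LaSalle's invariance principle all limit points of $f_t$ are constant. They all equal $\lim\max f_t$, which is positive if $f_0>0$. The claims on $\varepsilon$ follow. ∎

### A.2 The Frequency Decreases Unless the Feature Is a Ruler

We first check Definition 3. For normalized $b$,
$$|h(x)-h(y)|=\Big|\int_{b(x)}^{b(y)}\big((\cos\eta)^{-2}-u^2\big)^{-1/2}\,du\Big|.$$
So $J(b,\theta):=\max_{x\sim y}|h(x)-h(y)|$ is positive, jointly continuous, and decreasing in $\theta$. Since $h$ takes values in $[\eta,\pi-\eta]$, $J$ tends to $0$ as $\theta\to\pi$. Therefore $J(b,\theta)=\theta$ has a unique solution, which is continuous in $b$, and
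$$J(b,\theta)<\theta\ \Longrightarrow\ \theta(b)<\theta.\tag{4}$$
Replacing $b$ with $-b$ replaces $h$ with $\pi-h$ and preserves the frequency.

By (1), $\varphi_k(u)=\cos(\eta(\theta_k)+u\theta_k)/\cos\eta(\theta_k)$. So a ruler of length $k$ has frequency $\theta_k$ and phase $\eta(\theta_k)+\theta_k\xi$.

For the rest of this section, $b$ is normalized, with frequency $\theta$ and phase $h$. Write $\eta=\eta(\theta)$ and $\lambda=\lambda(\theta)$. The definition of $\eta$ says that $e^{i\theta/2}-\gamma e^{-i\theta/2}=Re^{i\eta}$, where $R>0$ and $R^2=1-2\gamma\cos\theta+\gamma^2$. Hence, for all real $w$,
$$e^{i(w+\theta/2)}-\gamma e^{i(w-\theta/2)}=Re^{i(w+\eta)}.\tag{5}$$
We compare $V_b$ and $V_{-b}$ with an explicit sinusoid, by setting
$$G(u):=\frac{\cos(u-\eta+\theta/2)}{R\cos\eta},\qquad e^+:=G(h)-V_b,\qquad e^-:=G(\pi-h)-V_{-b}.$$

**Lemma 8 (Comparison with a corridor).** *We have $Tb=\lambda b+\frac12(e^--e^+)$. Moreover:*

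*(a) $e^+\ge0$. Also, $e^+(x)=0$ if and only if some path from $x$, possibly of length $0$, reaches phase $\eta$ with the phase dropping by exactly $\theta$ at each step.*

*(b) If $x\sim y$ and $h(y)=h(x)+\theta$, then $e^+(y)\le\gamma e^+(x)$.*

*Both statements hold for $e^-$, with $\pi-h$ in place of $h$.*

**Proof.** We have
$$\frac{G(u)-G(\pi-u)}2=\frac{\cos(\eta-\theta/2)}R\cdot\frac{\cos u}{\cos\eta}.$$
By (5) with $w=-\theta/2$, $R\cos(\eta-\theta/2)=1-\gamma\cos\theta$. So the first factor is $\lambda$, which gives the formula for $Tb$.

The real part of (5) with $w=h(x)-\eta$ gives $G(h(x))=b(x)+\gamma G(h(x)-\theta)$. Subtracting the Bellman equation $V_b(x)=b(x)+\gamma\max_{y\sim x}V_b(y)$, we get
$$e^+(x)=\gamma\min_{y\sim x}\big[c(x,y)+e^+(y)\big],\qquad c(x,y):=G(h(x)-\theta)-G(h(y)).$$
This proves (b), since $c(y,x)=0$ in that case. It also shows that $e^+(x)$ is the minimum of $\sum_{t\geq0}\gamma^{t+1}c(x_t,x_{t+1})$ over infinite paths from $x$.

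For $x\sim y$, set $\alpha:=h(x)-\eta\ge0$ and $\alpha':=h(y)-\eta\ge0$. Then
$$R\cos\eta\;c(x,y)=\cos(\alpha-\theta/2)-\cos(\alpha'+\theta/2).$$
Since $\alpha-\alpha'\le\theta$, we have $|\alpha-\theta/2|\le\alpha'+\theta/2<\pi$. So $c(x,y)\ge0$, with equality exactly when $\alpha'=\alpha-\theta$ or $\alpha=\alpha'=0$. The phase cannot drop by $\theta$ forever, and (a) follows. For $e^-$, replace $b$ with $-b$. ∎

**Lemma 9 (Strict decrease).** *Let $\dot u=Tu$ with $u_0=b$. If $b$ is not a ruler, then $\theta(u_t)<\theta(b)$ for all small $t>0$.*

**Proof.** All derivatives below are right derivatives at $t=0$.

At a maximum of $b$ we have $h=\eta$, so $e^+=0$ and $Tb\ge\lambda$. Likewise $Tb\le-\lambda$ at a minimum. So the derivatives of $\max u_t$ and $\min u_t$ are $\lambda+\kappa^+$ and $-\lambda-\kappa^-$, for some $\kappa^\pm\ge0$. The normalization $b_t$ of $u_t$ therefore satisfies
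$$\dot b=Tb-\lambda b-\kappa^+\frac{1+b}2+\kappa^-\frac{1-b}2 .$$
Keep $\theta$ and $\eta$ fixed, and set $h_t:=\arccos(b_t\cos\eta)$. By Lemma 8,
$$\dot h=\frac{\cos\eta}2\,(\Psi^+-\Psi^-),\qquad \Psi^\pm:=\frac{e^\pm+\kappa^\pm(1\pm b)}{\sin h}.$$

Call an edge $(x,y)$ *tight* if $h(y)=h(x)+\theta$. On a tight edge, $h(x)\le\pi-\eta-\theta$. So the imaginary part of (5), with $w=h(x)+\theta/2$, gives
$$\sin h(y)-\gamma\sin h(x)=R\sin\big(h(x)+\theta/2+\eta\big)>0 .$$
Together with Lemma 8(b), this yields
$$\frac{e^+(y)}{\sin h(y)}\le\frac{e^+(x)}{\sin h(x)},$$
with strict inequality unless $e^+(x)=0$.

Next, $(1+b)/\sin h$ is a positive multiple of $(\cos\eta+\cos h)/\sin h$. The derivative of the latter in $h$ is $-(1+\cos\eta\cos h)/\sin^2h<0$. Hence $\Psi^+(y)\le\Psi^+(x)$, strictly unless $e^+(x)=0$. Replacing $b$ with $-b$ gives $\Psi^-(x)\le\Psi^-(y)$, strictly unless $e^-(y)=0$. So on every tight edge,
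$$\dot h(y)-\dot h(x)<0\qquad\text{unless}\qquad e^+(x)=e^-(y)=0 .$$

Suppose that the exception occurs on some tight edge. By Lemma 8(a), this edge extends to a path of tight edges from a state $p$ of phase $\eta$ to a state $q$ of phase $\pi-\eta$. If the path has $k$ edges, then $k\theta=\pi-2\eta$, so $\theta=\theta_k$. The function $\xi:=(h-\eta)/\theta$ is $1$-Lipschitz with values in $[0,k]$, and $\xi(p)=0$, $\xi(q)=k$. This forces $\operatorname{dist}(p,q)=k$. Thus $b=\varphi_k\circ\xi$ is a ruler.

So if $b$ is not a ruler, the phase jump on every tight edge has negative derivative. The other jumps start below $\theta$. Hence $J(b_t,\theta)<\theta$ for small $t>0$, and (4) concludes. ∎

### A.3 Proof of Theorem 4

The operator $T$ is Lipschitz and order-preserving, and $T(ab+c)=aTb+c/(1-\gamma)$ for all real $a,c$. On planes containing the constants, the FB flow is $\operatorname{span}(1,u_t)$ with $\dot u=Tu$.

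**Part 1.** Let $\operatorname{span}(1,b)$ be an equilibrium, with $b$ normalized, so that $Tb=\mu b+c$. The frequency is constant along the flow. By Lemma 9, $b$ is a ruler, say of length $k$ from $p$ to $q$.

By Lemma 8(a), both $e^+$ and $e^-$ vanish at $p$ and at $q$. So $Tb(p)=\lambda_k$ and $Tb(q)=-\lambda_k$. This gives $\mu=\lambda_k$ and $c=0$.

**Part 2.** Consider the two rulers
$$\underline b:=\varphi_D(\operatorname{dist}(p,\cdot)),\qquad \overline b:=\varphi_D(D-\operatorname{dist}(q,\cdot)).$$
Since $\varphi_D$ is decreasing, the triangle inequality gives $\underline b\le\overline b$.

For $\underline b$, shortest paths to $p$ show that $e^+=0$ everywhere. So $T\underline b\ge\lambda_D\underline b$ by Lemma 8. Symmetrically, $T\overline b\le\lambda_D\overline b$. The iterates $(T/\lambda_D)^n\underline b$ therefore increase and stay below $\overline b$. Their limit $b$ satisfies $Tb=\lambda_Db$, $|b|\le1$, $b(p)=1$ and $b(q)=-1$.

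By Part 1, $b$ is a ruler. Its length is $D$, because the $\lambda_k$ are distinct. No ruler is longer, so no nonconstant eigenfunction has a larger eigenvalue.

**Part 3.** Let $\mathcal L$ be the set of limit points of $W_t$. It is invariant under the flow, and by Lemma 7 its elements contain the constants.

For a plane $W$ not orthogonal to $1$, let $\Theta(W)$ be the frequency of a function spanning $W\cap1^\perp$. Each $W_t$ contains a positive function. So $\Theta$ is defined and continuous on the compact closure of the trajectory, and $t\mapsto\Theta(W_t)$ is uniformly continuous.

Suppose that $\Theta(W_t)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin\{\theta_1,\dots,\theta_D\}$. There are intervals $[t_n,t_n']$, with $t_n\to\infty$, on which $\Theta(W_t)$ goes from $c$ to $c'$ while staying at least $c$. By uniform continuity, their lengths exceed some $\tau>0$.

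Let $W\in\mathcal L$ be a limit point of $W_{t_n}$. Then $\Theta(W)=c$, and the trajectory from $W$ has $\Theta\ge c$ up to time $\tau$. By Lemma 9, $W$ is spanned by $1$ and a ruler. So $c$ is one of the $\theta_k$, a contradiction.

Hence $\Theta$ is constant on $\mathcal L$. By invariance and Lemma 9, every element of $\mathcal L$ is spanned by $1$ and a ruler. These rulers have the same frequency, and so the same length.

**Part 4.** Suppose that $\theta(b_s)<\theta(b_t)$ for some $s<t$. Choose $c\notin\{\theta_1,\dots,\theta_D\}$ strictly between these values. Consider the last time in $[s,t]$ at which the frequency equals $c$. The feature is not a ruler at that time, yet the frequency exceeds $c$ immediately afterwards. This contradicts Lemma 9.

So the limiting length satisfies $\theta_k\le\theta(b_0)$. The set $\{\theta(b_0)<\theta_{D-1}\}$ is open and contains the rulers of length $D$. ∎

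### A.4 Proof of Theorem 5

Let $r$ be any reward, and let $x\sim y$. From $V_r(y)\ge r(y)+\gamma V_r(x)$ and $(1-\gamma)V_r(x)\le\max r$, we get
$$V_r(x)-V_r(y)\le\max r-r(y).$$
The same inequality for $-r$, with $x$ and $y$ exchanged, reads
$$V_{-r}(y)-V_{-r}(x)\le r(x)-\min r .$$
Adding the two shows that $g_r:=Tr-r/2$ is $\frac12\operatorname{osc}(r)$-Lipschitz for $\operatorname{dist}$.

Take $r=z^\top B$ with $z$ standard Gaussian. By (3) and the symmetry $z\mapsto-z$,
$$(\Lambda-\tfrac12\mathrm{Id})B(x)=\mathbb E[z\,g_r(x)].$$
The coordinates of $z$ are orthonormal random variables. So Bessel's inequality gives
$$\big\|(\Lambda-\tfrac12\mathrm{Id})(B(x)-B(y))\big\|^2\le\mathbb E\big(g_r(x)-g_r(y)\big)^2\le\frac{\omega^2}4\operatorname{dist}(x,y)^2 .$$

If $1\in W$, an orthogonal change of basis gives $B=(1,B')$, with $B'$ centered and orthonormal. The first row of $\Lambda$ is then $(\frac1{1-\gamma},0,\dots,0)$, and the $\mu_i$ are the eigenvalues of the remaining diagonal block $\Lambda'$. Average the last display over independent $x,y$ with law $\rho$. This gives $2\|\Lambda'-\frac12\mathrm{Id}\|_{\mathrm F}^2\le\omega^2D^2/4$. By Schur's inequality, the squared Frobenius norm bounds the sum of the squared moduli of the eigenvalues. ∎

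### A.5 Proof of Theorem 6

Let $\mathcal N$ be the invariant set of $d$-dimensional subspaces containing the constants. We first prove exponential stability within $\mathcal N$.

**Coordinates.** Let $Z_0:=\{z\in\mathbb R^d:\sum_i z_i=0\}$, and let $u_i$ be the projection of the $i$-th basis vector onto $Z_0$. Every $W\in\mathcal N$ near $W_\star$ can be written uniquely as
$$W=\{c+z^\top U:\ c\in\mathbb R,\ z\in Z_0\},\qquad U\colon S\to Z_0,\quad U(\ell_i)=u_i .$$
Let $v$ be the restriction of $U$ to $H$, and set $\|v\|:=\max_x\|v(x)\|$. The space $W_\star$ corresponds to $v=0$.

Up to a constant, a standard Gaussian element of $W$ is $z^\top U$, where $z$ has covariance $(\operatorname{Cov}_\rho U)^{-1}$. Since $\sum_i u_i=0$ and $\sum_i u_iu_i^\top=\mathrm{Id}$ on $Z_0$, we have $\operatorname{Cov}_\rho U=\rho(\ell_1)\,\mathrm{Id}+O(\|v\|^2)$. Optimal policies do not depend on the scale of $z$. So taking $z$ standard Gaussian in $Z_0$ changes their law by $O(\|v\|^2)$ in total variation. Integrating by parts as in (3), we get
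$$\bar M_WU=\mathbb E\big[M^{\pi^\star_{z^\top U}}U\big]+O(\|v\|^2)=\mathbb E\big[z\,V_{z^\top U}\big]+O(\|v\|^2).\tag{6}$$

**States of $H$.** Set $m:=\max_iz_i$. On $Z_0$, this is at least a positive constant times $\|z\|$. For $v=0$, the optimal value at $x\in H$ is $\gamma^{\operatorname{dist}(x,o)+1}m/(1-\gamma)$. A perturbation $v$ changes values by at most $\|v\|\|z\|/(1-\gamma)$.

So for small $v$, uniformly in $z\ne0$, an optimal path from $x$ follows a shortest path to $o$, moves to a best dead end, and stays there. The best dead end is uniformly distributed, and $\sum_i u_i=0$. The first form of (6) therefore gives
$$\|\bar M_WU(x)-v(x)\|\le\frac{v_<(x)}{1-\gamma}+O(\|v\|^2).\tag{7}$$
Here $v_<(x)$ is the maximum of $\|v(y)\|$ over the $y\in H$ strictly closer to $o$ than $x$, and $v_<(o):=0$.

**Dead ends.** From $\ell_i$, the agent either stays forever or leaves at once:
$$V_{z^\top U}(\ell_i)=z_i+\gamma\max\Big(\frac{z_i}{1-\gamma},\ z^\top v(o)+\frac{\gamma m}{1-\gamma}\Big).$$
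By symmetry, $\mathbb E[zm]=0$. So at $v=0$, the second form of (6) equals
$$u_i+\frac\gamma{1-\gamma}\,\mathbb E\big[z\,(z_i-\gamma m)_+\big].$$
The last expectation is invariant under the permutations fixing $i$, so it is a multiple of $u_i$. Its $i$-th coordinate is positive, because the event $z_i>\gamma m$ has positive probability and implies $z_i>0$. Hence the whole expression is $\mu u_i$, for some $\mu>1$ independent of $i$. With (7), this shows that $\bar M_WU=\mu U$ at $v=0$. So $W_\star$ is an equilibrium.

The event $z_i=\gamma m$ has probability $0$, so we may differentiate under the expectation:
$$\bar M_WU(\ell_i)=\mu u_i+\gamma\Sigma_i\,v(o)+o(\|v\|),\qquad\Sigma_i:=\mathbb E\big[zz^\top\mathbf 1_{z_i<\gamma m}\big]\succeq0 .$$

**Stability within $\mathcal N$.** In our coordinates, the flow is $\dot U=\bar M_WU-\mathcal A(U)$. Here $\mathcal A$ is the affine map of $Z_0$ with $\mathcal A(u_i)=\bar M_WU(\ell_i)$ for all $i$. Indeed, the components of $\mathcal A(U)$ lie in $W$, and subtracting them keeps each $U(\ell_i)$ fixed.

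Since $0$ is the barycenter of the $u_i$,
$$\mathcal A(v(x))=\mu v(x)+\gamma\Sigma\,v(o)+o(\|v\|),\qquad\Sigma:=\tfrac1d\textstyle\sum_i\Sigma_i\succeq0 .$$
Combining this with (7), we find a constant $K$ such that
$$\begin{aligned}\dot v(o)&=-\big((\mu-1)\mathrm{Id}+\gamma\Sigma\big)v(o)+o(\|v\|),\\ \|\dot v(x)+(\mu-1)v(x)\|&\le K\,v_<(x)+o(\|v\|)\qquad(x\ne o).\end{aligned}$$
Choose $0<a\le1$ with $Ka\le(\mu-1)/2$, and set $N(v):=\max_xa^{\operatorname{dist}(x,o)}\|v(x)\|$. Then $a^{\operatorname{dist}(x,o)}v_<(x)\le aN(v)$. So the upper right derivative of $N$ is at most $-\frac{\mu-1}2N+o(N)$. This proves local exponential stability within $\mathcal N$.

**Stability among all subspaces.** Measure distances between subspaces by the norm of the difference of their projections. By the above, for some $\tau$, the time-$\tau$ map at least halves the distance to $W_\star$ on a neighborhood of $W_\star$ in $\mathcal N$. This map is Lipschitz, and any $W$ lies within $O(\varepsilon(W))$ of $\mathcal N$. So for $W_t$ near $W_\star$,
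$$\|\Pi_{W_{t+\tau}}-\Pi_{W_\star}\|\le\tfrac12\|\Pi_{W_t}-\Pi_{W_\star}\|+K'\varepsilon(W_t),$$
for some constant $K'$.

If $W_0$ is close to $W_\star$, then $\varepsilon(W_0)$ is small, and by Lemma 7, $\varepsilon(W_t)$ decreases to $0$. Iterating the inequality shows that $W_t$ stays close to $W_\star$ and converges to it. ∎
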